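# The local dependence measure as a criterion for detecting dependence in large Gaussian data sets: a sharp eigenvalue threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—Correlation screening works with a fixed number $n$ of samples of a very large number $p$ of variables. Sricharan, Hero and Rajaratnam proposed testing such data for independence by testing whether a local dependence measure $J$ equals 1. We determine when $J$ is the right criterion, for $n\ge4$ Gaussian samples and for tests that ignore the labels, units and signs of the variables. Suppose that the correlations are bounded away from $\pm1$ and that the smallest eigenvalue of the correlation matrix is at least $p^{-\kappa}$, with $\kappa<1/(n-2)$. No sparsity, stationarity or mixing is assumed. We prove that a consistent test exists if and only if $p(J-1)\to\infty$, and that all tests are asymptotically powerless if and only if $p(J-1)\to0$. In between, we identify the limit of the likelihood ratio. The exponent is sharp: for every $\kappa>1/(n-2)$ there are correlation matrices with $p(J-1)\to0$ whose dependence can be detected consistently.

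**Keywords:** Dependence measure, correlation screening, detection threshold, contiguity, Z-scores.

## I. INTRODUCTION

Gene expression arrays and network traffic logs record a very large number $p$ of variables on a handful of samples. Hero and Rajaratnam [2] analysed correlation screening for such data as $p\to\infty$ with the sample size $n$ fixed; see also [3]. In their theory, dependence enters the mean number of discoveries through one number $J$, which equals 1 for independent Gaussian variables. Sricharan, Hero and Rajaratnam [1] estimated $J$ and used the estimate to test for independence. However, $J$ involves only pairs of variables, and only the diagonal of their joint density. Can there be dependence that $J$ misses and that some other statistic finds?

In this paper we answer this question for Gaussian data with $n\ge4$ and correlations bounded away from $\pm1$. We allow every test that ignores the labels, units and signs of the variables. If the smallest eigenvalue of the correlation matrix is at least $p^{-\kappa}$ with $\kappa<1/(n-2)$, then $p(J-1)$ alone decides whether dependence can be detected. For every larger exponent $\kappa>1/(n-2)$ this is false.

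Earlier lower bounds concern either a worst case or a particular structure. Cai and Ma [4] found the minimax separation rate $\sqrt{p/n}$ in Frobenius norm by constructing a hard family of alternatives. Arias-Castro, Bubeck and Lugosi [5] treated equicorrelated subsets. Our criterion applies to each individual sequence of matrices that satisfies the two assumptions.

The closest results on unlabelled data concern broken samples [6]–[8] and permutation mixtures [9], [10]. There the underlying points, or pairs of points, are independent. Here all the variables may be dependent, and the independent part of each may vanish polynomially in $p$. We use the permanent bound of Han and Niles-Weed [9] after adding a fixed amount of noise. The main new step shows that this noise can be removed. It uses the semigroup form of Stein's method [11] and Gaussian integration by parts [12].

Section II gives preliminaries and Section III states the theorems. Section IV proves that the likelihood ratio is stable under smoothing. Section V proves the theorems, and Section VI concludes.

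## II. PRELIMINARIES

### A. Relevant definitions

Fix $n\ge4$, and put $m=n-1$ and $d=n-2$. Let $S$ be the unit sphere in $\mathbb R^m$. Integrals and densities on $S$ refer to the uniform probability measure. For a pair of points with joint density $f$, the two-sided local dependence measure of [1], [2] is
$$J(f)=\tfrac12\int_S\big(f(u,u)+f(u,-u)\big)\,du .$$

Let $d_\ell$ be the dimension of the space of spherical harmonics of degree $\ell$, and let $\mathcal Z_\ell(u\cdot v)$ be its reproducing kernel. Let $(\chi_\alpha)$ be an orthonormal basis of harmonics of degrees $2,4,6,\dots$

### B. Z-score representation

We observe $n$ independent Gaussian vectors in $\mathbb R^p$ with a common distribution and correlation matrix $\Gamma=(\gamma_{ij})$, which depends on $p$. Write
$$A=\Gamma-I,\qquad s=\|A\|_F^2/p .$$
After removing the sample mean and rescaling, the data on variable $i$ can be represented as $X_i=Ga_i\in\mathbb R^m$. Here $G$ is a standard Gaussian $m\times p$ matrix and $a_i$ is the $i$-th column of $\Gamma^{1/2}$. The Z-scores are $U_i=X_i/|X_i|$, and the sample correlations are $r_{ij}=U_i\cdot U_j$. The measure $J$ is the average of $J(f_{U_i,U_j})$ over $i\ne j$.

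For a unit harmonic $\phi$ of degree $\ell$, let $w_{\ell q}$ be the squared norm of the order-$q$ Hermite component of $\phi(x/|x|)$. By rotation invariance it depends only on $(\ell,q)$, and components of orthogonal harmonics are orthogonal. It vanishes unless $q\in\{\ell,\ell+2,\dots\}$. Also $\sum_qw_{\ell q}=1$ and $w_{22}>0$.

By Mehler's formula, $(U_i,U_j)$ has density $\sum_{\ell,q}w_{\ell q}\gamma_{ij}^q\mathcal Z_\ell(u\cdot v)$. Hence
$$(p-1)(J-1)=\sum_{\ell=2,4,\dots}d_\ell\theta_\ell,\qquad \theta_\ell=\frac1p\sum_{i\ne j}\sum_qw_{\ell q}\gamma_{ij}^q. \tag{1}$$
If all $|A_{ij}|\le\rho_0<1$, then for even $\ell\geq2$
$$0\le\theta_\ell\le\rho_0^{\ell-2}s,\qquad \theta_2\ge w_{22}s,\qquad\text{so}\qquad p(J-1)\asymp s. \tag{2}$$

Define
$$F_\alpha=\frac1{\sqrt p}\sum_i\chi_\alpha(U_i),\qquad \mathcal E_\ell=\sum_{\deg\chi_\alpha=\ell}F_\alpha^2=\frac1p\sum_{i,j}\mathcal Z_\ell(r_{ij}).$$
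The $F_\alpha$ are centred and uncorrelated, with variance $1+\theta_\ell$ in degree $\ell$. The statistic $\mathcal E_2$ is an increasing affine function of $\sum r_{ij}^2$.

### C. Gaussian inequalities

Since $m\ge3$, we have $|X_i|^{-1}\in L^q$ for $q<3$. We also use the following facts, where $\|\Gamma\|$ is the operator norm.

- **(G1)** The entrywise powers satisfy $\|\Gamma^{\circ q}\|\le\|\Gamma\|$ for $q\geq1$. Hence $\operatorname{Var}\sum_if(X_i)\le p\|\Gamma\|\,Ef(X_1)^2$.
- **(G2)** A Gaussian polynomial $Y$ of degree $k$ satisfies $\|Y\|_q\le(q-1)^{k/2}\|Y\|_2$ for $q\ge2$.
- **(G3)** For $f\ge0$ and $q=\|\Gamma\|$, we have $E\prod_if(X_i)\le\|f(X_1)\|_q^p$ [13, Theorem 1].

## III. TESTING FOR DEPENDENCE

We test the hypothesis that the correlation matrix is $I$ against the alternative $\Gamma$. A test is *invariant* if it is unchanged by relabelling the variables and by invertible affine changes of each variable. Equivalently, it is a symmetric function of $U=(U_1,\dots,U_p)$ that is even in each $U_i$. The estimator of [1] and the number of discoveries in a correlation screen are invariant. A test may be designed with full knowledge of $\Gamma$. It is *consistent* if both error probabilities tend to 0.

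Let $Q$ be the uniform law on $S^p$. Let $P$ be the law of $U$ after a uniformly random permutation and independent random sign changes, and put $\Lambda=dP/dQ$. Invariant testing is the same as testing $Q$ against $P$.

The assumptions, for all large $p$, are:

- **(A1)** $\max_{i\ne j}|\gamma_{ij}|\le\rho_0$ for a constant $\rho_0\in(0,1)$.
- **(A2)** $\lambda_{\min}(\Gamma)\ge p^{-\kappa}$ for a constant $0<\kappa<1/(n-2)$.

**Theorem 1.** *Assume (A1) and (A2).*

*(a) A consistent invariant test exists if and only if $p(J-1)\to\infty$. In that case, rejecting for large $\sum r_{ij}^2$ is consistent.*

*(b) All invariant tests are asymptotically powerless, that is $\|\Lambda-1\|_{L^1(Q)}\to0$, if and only if $p(J-1)\to0$.*

*(c) $P$ is contiguous to $Q$ if and only if $p(J-1)$ is bounded.*

Let $\mu_0$ be the law of an independent standard normal sequence indexed by $\alpha$.

**Theorem 2.** *Assume (A1), (A2) and that $p(J-1)$ is bounded.*

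*(a) Suppose $F=(F_\alpha)$ converges in law to $\mu$ under $P$, as it does along a subsequence. Then $\mu\ll\mu_0$, and for every bounded continuous function $\varphi$ of finitely many coordinates,*
$$\|\Lambda-\varphi(F)\|_{L^1(Q)}\to\|d\mu/d\mu_0-\varphi\|_{L^1(\mu_0)} . \tag{3}$$

*(b) If $\|\Gamma\|=o(\sqrt p)$, then*
$$\log\Lambda-\frac12\sum_{\ell=2,4,\dots}\Big(\frac{\theta_\ell}{1+\theta_\ell}\mathcal E_\ell-d_\ell\log(1+\theta_\ell)\Big)\to0 \tag{4}$$
*in probability under both $Q$ and $P$.*

Part (a) says that, to any prescribed accuracy, finitely many of the $F_\alpha$ carry all the information in the unlabelled Z-scores. In case (b), an asymptotically optimal test thresholds a sum of functions of the individual $r_{ij}$. It is a Sobolev test in the sense of Giné [14], and by (1) its total excess variance is $(p-1)(J-1)$. The statistic in Theorem 1(a) is that of Schott [15].

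**Theorem 3.** *For every $\kappa>1/(n-2)$ there are correlation matrices with $\lambda_{\min}(\Gamma)\ge p^{-\kappa}$, $\max_{i\ne j}|\gamma_{ij}|\to0$ and $p(J-1)\to0$ for which a consistent invariant test exists.*

For an example of Theorem 1, let $\Gamma_0$ be the Gram matrix of 100 independent random orthonormal bases of $\mathbb R^{p/100}$. Put $\Gamma=(1-p^{-\kappa})\Gamma_0+p^{-\kappa}I$ with $\kappa$ as in (A2). Then 99% of the eigenvalues tend to zero, and the mutual information $-\frac12\log\det\Gamma$ has order $p\log p$. Yet $s\le99$ and (A1) holds for typical bases, so no invariant test is consistent.

## IV. STABILITY UNDER SMOOTHING

### A. Statement

Throughout this section (A1) holds, $s$ is bounded and $p$ is large. With $R_i^2=\sum_jA_{ij}^2$, we then have
$$\sum_iR_i^2=\|A\|_F^2\le Cp,\qquad R_i^2\le\|\Gamma\|\le C\sqrt p. \tag{5}$$

Let $T_t=\exp(t\sum_i\Delta_i)$ be the heat semigroup on $S^p$, and let $q_t$ be the heat kernel of $S$. A *rotation field* is the derivative along the rotation of one of the $p$ points in a coordinate plane. Rotation fields span the tangent spaces and commute with $T_t$.

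Fix $0<\beta<1/(2d)$ and constants $C_k$, and put $b=p^\beta$. Let $\mathcal H$ be the class of smooth invariant functions $h:S^p\to[-1,1]$ such that applying any $k$ rotation fields gives a function bounded by $C_kb^k$. The semigroup preserves $\mathcal H$. Positive constants $C,c$ never depend on $p$, $h$, $t$ or the degree $L$ introduced below.

**Proposition 1.** *For $h\in\mathcal H$ and $0<t\le1/2$,*
$$|Eh(U)-ET_th(U)|\le C/\log(1/t)+Cp^{-c}.$$

**Proposition 2.** *If (A2) also holds, then $\lim_{t\to0}\limsup_{p\to\infty}\|\Lambda-T_t\Lambda\|_1=0$.*

### B. Intuition

Under (A2), the likelihood ratio resolves about $p^{\kappa d/2}\ll\sqrt p$ cells of the sphere. The time derivative of $ET_th(U)$ is a sum over correlated pairs. Its natural bound is $1/t$, which is not integrable at 0. There are far fewer than $p$ pairs of cells, so the correlated pairs are spread smoothly over them and only low frequencies matter. For those frequencies we integrate by parts using the randomness of the data themselves, and $1/t$ improves to $1/\sqrt t$.

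### C. The derivative along the heat flow

Fix $h\in\mathcal H$ and $t\le1/2$, and put $H=T_th$. Let $\nabla_i$ be the spherical gradient in the $i$-th point, viewed as a vector in $\mathbb R^m$. Put $D_{ij}=\nabla_i\cdot\nabla_jH(U)$, so that $D_{ii}=\Delta_iH(U)$.

The field $V_i=|X_i|\nabla_iH(U)$ is orthogonal to $X_i$. Gaussian integration by parts gives $0=E[X_i\cdot V_i]=\sum_j\gamma_{ij}E\operatorname{div}_{x_j}V_i$. Summing over $i$,
$$-\frac{d}{dt}ET_th(U)=E\sum_{i\ne j}A_{ij}\frac{|X_i|}{|X_j|}D_{ij}. \tag{6}$$
Here and below, the functions integrated by parts have weak derivatives in $L^{4/3}$, because $m\ge3$.

We also have
$$\sum_i|\nabla_iH|^2\le C/t,\qquad \sum_{i,j}D_{ij}^2\le C/t^2. \tag{7}$$
To see this, integrate the Li–Yau inequality $|\nabla\log q_t|^2-\partial_t\log q_t\le d/(2t)$ [16] against $q_t$. It shows that the score of a heat step, in the direction of a rotation field, has variance at most $C/t$.

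Now run the heat flow in two half steps. Let $\sigma_i$ be a score of point $i$ in the first half step, and $\sigma_j'$ a score of point $j$ in the second. First and second rotational derivatives of $H$ have the forms $E[h\sigma_i]$ and $E[h\sigma_i\sigma_j']$. Scores are conditionally centred and different points move independently. So each of the families $(\sigma_i)$ and $(\sigma_i\sigma_j')$ is orthogonal, and Bessel's inequality gives (7).

### D. Interpolation

Choose $\beta<\beta'<1/(2d)$. Put $B=\lceil p^{\beta'}\rceil$ and $K=B^d\le Cp^{1/2-c}$. Fix an integer $k_0$ with $b^2(b/B)^{k_0+1}\le p^{-10}$.

Cut each face of $[-1,1]^m$ into $K$ equal cubes, and project them radially onto $S$ to obtain *cells*. Let $\mathcal V$ be the space of odd functions that are polynomials of degree at most $k_0$, in face coordinates, on each cell. Let $\Pi$ be the orthogonal projection onto $\mathcal V$. Its kernel is bounded by $CK$, and vanishes at $(u,v)$ unless $v$ or $-v$ lies in the cell of $u$.

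In a reference cube, choose $\binom{k_0+d}{d}$ small disjoint open sets around a unisolvent set of nodes. Take them so small that any choice of one point from each is unisolvent for degree $k_0$, with uniformly bounded Lagrange polynomials. Call their copies in the cells *patches*.

Let $\Omega$ be the event that every patch contains at least $cp/K$, and every cell at most $Cp/K$, of the points $\pm U_i$. Apply (G3) to the exponential of $\pm1/\|\Gamma\|$ times an indicator function. This gives
$$\Pr(\Omega^c)\le CK\exp\big(-cp/(K\|\Gamma\|)\big),$$
which by (5) decays faster than every power of $p$.

**Lemma 1.** *On $\Omega$ there is $g\in\mathcal V\otimes\mathcal V$, depending on $U$, such that $|D_{ij}-g(U_i,U_j)|\le Cp^{-10}$ for all $i\ne j$ and $p\|g\|_2\le C/t$.*

*Proof.* The quantity $D_{ij}$ is odd in $U_i$ and $U_j$ and even in the other points. So we may assume that all points lie over the $m$ positive faces.

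Let $I$ index a bounded number of points in one cell, with face coordinates $z_i$ measured from the centre of the cell. Let $j\notin I$. For $i\in I$, $D_{ij}$ is one fixed function of $z_i$ and $(z_k)_{k\in I\setminus i}$, symmetric in the latter variables. Its Taylor polynomial of degree $k_0$ has error $O(p^{-10})$.

By symmetry, that polynomial can be written in terms of $z_i$ and the power sums
$$\sum_{k\in I\setminus i}z_k^{\mathbf a}=\sum_{k\in I}z_k^{\mathbf a}-z_i^{\mathbf a},$$
where $\mathbf a$ is a multi-index. The sums over all of $I$ do not depend on $i$. Hence, up to $O(p^{-10})$, the map $i\mapsto D_{ij}$ is a polynomial of degree at most $k_0$ in $z_i$.

Call an index set a *frame* if it has exactly one point in each patch of a cell. Fix two cells, possibly equal, and disjoint frames $I,I'$ in them. Let $g_{II'}$ be the tensor Lagrange interpolant of $(D_{kl})_{k\in I,l\in I'}$. Applying the previous paragraph to $I\cup\{i\}$ and then to $I'\cup\{j\}$ gives
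$$D_{ij}=g_{II'}(U_i,U_j)+O(p^{-10})$$
for all $i\ne j$ in these cells with $j\notin I$.

Any two such interpolants therefore agree within $O(p^{-10})$ on a product of two further frames, and hence on the whole product of cells. For any $j$ we can choose $I$ to avoid $j$. So each $g_{II'}$ works for all $i\ne j$.

On $\Omega$ there are at least $c(p/K)^2$ disjoint products $I\times I'$. Choose the one that minimizes $\sum_{I\times I'}D_{kl}^2$. Then $\sup g_{II'}^2\le C(K/p)^2\sum D_{ij}^2$, where the sum is over the two cells. A product of cells has measure at most $CK^{-2}$. Summing over these products and using (7) completes the proof. ∎

### E. High frequencies

Let $\Pi_L$ be the projection onto odd harmonics of degree at most $L$, where $1\le L\le\log p$. Define the signed measure
$$\nu=\frac1p\sum_{i\ne j}A_{ij}\frac{|X_i|}{|X_j|}\,\delta_{(U_i,U_j)}.$$

**Lemma 2.** $E\|\Pi_L^{\otimes2}\nu\|_2^2\le C$ *and* $E\|\Pi^{\otimes2}\nu-\Pi_L^{\otimes2}\nu\|_2^2\le CL^{-4}$.

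*Proof.* Let $\Pi',\Pi''\in\{\Pi,\Pi_L\}$ and $\Theta(u,v)=\langle\Pi'\delta_u,\Pi''\delta_v\rangle$. This kernel is odd in each argument and bounded by $CK$. The integral of $|\Theta|$ in either argument is at most $CL^d$. Put $K_+=KL^d\le Cp^{1/2-c}$ and $W=|X_i||X_k|/(|X_j||X_l|)$. Then
$$E\langle\Pi'^{\otimes2}\nu,\Pi''^{\otimes2}\nu\rangle=\frac1{p^2}\sum_{i\ne j,\,k\ne l}A_{ij}A_{kl}\Psi,\qquad \Psi=E[W\,\Theta(U_i,U_k)\Theta(U_j,U_l)]. \tag{8}$$
It suffices to show that (8) equals $I_p+O(L^{-4})$, where $I_p$ is bounded and does not depend on $\Pi',\Pi''$.

*1) Counting singular sets.* By (A1), the unit vectors $a_i$ are $4\eta_0$-separated for a constant $\eta_0>0$. So at most $C$ of them lie within $\eta_0$ of any given subspace of dimension at most 3.

Call a pair *strong* if $|A_{ij}|\ge\eta_1=(1-\rho_0)/4$. By (5), there are at most $Cp$ strong pairs, and at most $C\sum R_i^4\le Cp^{3/2}$ paths made of two strong pairs. If a set of three or four indices contains no such path, Gershgorin's theorem shows that its Gram matrix has smallest eigenvalue at least $\eta_1$.

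Choose $\eta_3<\eta_1$ small, and then $\eta_4<\eta_3$ small. Call a triple *singular* if its smallest eigenvalue is below $\eta_3$, and a quadruple singular if it is below $\eta_4$. Other sets are *regular*.

The squared distance from a vector to the span of others is a ratio of Gram determinants. So, for $\eta_3$ small, each vector of a singular triple lies within $\eta_0$ of the span of the other two. Such a triple contains a strong pair. Hence there are at most $Cp$ singular triples.

For $\eta_4$ small, each vector of a singular quadruple with no singular triple lies within $\eta_0$ of the span of the other three. Such a quadruple contains a path of two strong pairs. Hence there are at most $Cp^{3/2}$ of them.

*2) Densities of regular sets.* Suppose the distinct indices among $i,j,k,l$ form a regular triple or quadruple. Call an index *single* if it occurs once. Let $f$ be the $W$-weighted joint density of the Z-scores, replaced by its odd part in each single index. Then $\Psi=\int\Theta\Theta f$.

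The function $f$ is smooth in the points and in the correlations, with bounded derivatives as long as the smallest eigenvalue is at least $\eta_4/2$. It vanishes if a single index is uncorrelated with the others. We claim that for every $N$,
$$\|f\|_{C^N}\le C_N\,\omega,\qquad \omega=\sum_T\prod_{e\in T}|A_e|, \tag{9}$$
where $T$ runs over the minimal sets of pairs that cover all single indices.

Let $Z$ be the set of pairs with $|A_e|\le\eta_4/8$. Shrinking these entries towards 0 keeps the smallest eigenvalue above $\eta_4/2$. Expand $f$ as a sum over $T\subset Z$ of mixed finite differences in the entries of $T$, with the entries of $Z\setminus T$ set to 0. The term $T$ is $O(\prod_{e\in T}|A_e|)$, and it vanishes unless $T\cup Z^c$ covers the single indices. Entries outside $Z$ are bounded below, so (9) follows.

*3) Regular quadruples.* Here $\omega$ is a sum over three perfect matchings and four stars. By Cauchy–Schwarz and (5),
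$$\sum|A_{ij}A_{kl}|\,\omega\le3\|A\|_F^4+4\|A\|_F\sum_iR_i^4\le Cp^2 .$$
Expand $f$ in products of odd harmonics. By (9), its coefficients are at most $\omega$ times a factor that decays faster than any power of the degrees.

An odd unit harmonic $\phi$ of degree $\ell$ satisfies $\|\Pi\phi-\phi\|_2\le C\ell^C/B$ and $\|\Pi_L\phi-\phi\|_2\le(\ell/L)^4$. Since $B^{-1}\le CL^{-4}$,
$$\Psi=\iint f(u,v,u,v)\,du\,dv+O(\omega L^{-4}).$$
So regular quadruples contribute $I_p+O(L^{-4})$ to (8), with $I_p$ as required.

*4) The remaining terms.* We show that each remaining class contributes $O(p^{2-c})$ to the sum in (8). This is enough, because $p^{-c}\le CL^{-4}$.

We always have $|\Psi|\le CK^2$. So terms with two distinct indices, or with three that form a singular triple, contribute at most $CK^2p$.

For a regular triple with repeated index $o$ and single indices $x,y$, (9) gives $|\Psi|\le CK_+(|A_{xy}|+|A_{ox}A_{oy}|)$. These terms contribute at most
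$$CK_+\Big(\|A\|_F^3+\sum_oR_o^4\Big)\le CK_+p^{3/2}.$$

For four distinct indices, $|\Psi|\le CK\,E[W|\Theta(U_j,U_l)|]\le CK_+$. The last step follows by conditioning on $(X_j,X_l)$, a pair that is uniformly nondegenerate by (A1). Thus singular quadruples without a singular triple contribute at most $CK_+p^{3/2}$. Those consisting of a singular triple and a vector within $\eta_0$ of its span contribute at most $CK_+p$.

Finally, consider a singular triple and a fourth index $x$ for which $a_x$ is farther than $\eta_0$ from its span. Given the triple, $X_x$ is Gaussian with some mean $y$ and with variance per coordinate in $[\eta_0^2,1]$. Integrating over $X_x$ bounds its factor of $W$ times its factor $|\Theta|$ by $CL^d(1+|y|)^m$.

The rest of $W$, multiplied by $(1+|y|)^m$, is bounded in $L^2$. The other factor $\Theta$ has $L^2$ norm at most $CK_+^{1/2}$. So $|\Psi|\le CL^dK_+^{1/2}$. Also $\sum_x|A_{ox}|\le\sqrt p\,R_o\le Cp^{3/4}$ for every $o$. This class therefore contributes at most $CL^dK_+^{1/2}p^{7/4}=O(p^{2-c})$. ∎

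### F. Low frequencies

Fix odd unit harmonics $\phi,\phi'$ of degrees at most $L$, and let $\ell$ be the degree of $\phi$. They and their gradients are bounded by $C^L$.

Let $\Gamma'=(\gamma'_{ij})$ be obtained from $\Gamma$ by setting to zero all eigenvalues above $2(1+s)$. Then $\|\Gamma'\|\le C$. Since $\operatorname{tr}\Gamma^2=p(1+s)$, we also have $\operatorname{tr}\Gamma'\ge p/2$. By Schur's product theorem $\Gamma^{\circ\ell}\succeq\Gamma'^{\circ\ell}$. As $\ell+1$ is even,
$$e_\ell:=\frac1p\sum_{i,j}\gamma'_{ij}\gamma_{ij}^\ell\ \ge\ \frac1p\sum_{i}(\gamma'_{ii})^{\ell+1}\ \ge\ 2^{-\ell-1}.$$

Define
$$\psi(x)=\frac{|x|^\ell\phi(x/|x|)}{e_\ell\,E|X_1|^{\ell-1}},\qquad \xi_i=\sum_j\gamma'_{ij}\psi(X_j),$$
$$\nu_1=\frac1p\sum_i\frac{\xi_i}{|X_i|}\delta_{U_i},\qquad \nu_2=\frac1p\sum_j\phi'(U_j)\delta_{U_j}.$$
The function $\psi$ is a homogeneous harmonic polynomial, so it lies in the $\ell$-th Hermite chaos. We have $\|\psi(X_1)\|_2\le C^L$, and hence $\sum_i\|\xi_i\|_2^2\le C^Lp$.

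**Lemma 3.** $E\|\Pi\nu_1-\Pi\phi\|_2^2+E\|\Pi\nu_2-\Pi\phi'\|_2^2\le C^LK\|\Gamma\|/p\le C^Lp^{-c}$.

*Proof.* Let $v$ run over an orthonormal basis of $\mathcal V$, so that $\sum v^2\le CK$ pointwise. The bound for $\nu_2$ follows from (G1).

Since $E[\psi(X_j)\mid X_i]=\gamma_{ij}^\ell\psi(X_i)$, we have $E\langle\nu_1,v\rangle=\langle\phi,v\rangle$. It remains to bound the variances. Write $v(x/|x|)/|x|=f_1+f_2$, where $f_1$ is the Hermite projection onto degrees at most $\ell$.

For $f_1$, the Gaussian Poincaré inequality and (G2) give
$$\operatorname{Var}\sum_if_1(X_i)\xi_i\le\|\Gamma\|\sum_iE\Big|\xi_i\nabla f_1(X_i)+\nabla\psi(X_i)\sum_j\gamma'_{ij}f_1(X_j)\Big|^2\le C^L\|\Gamma\|p .$$

For $f_2$, put $Y_i=f_2(X_i)\xi_i$. Let $\mathcal N$ be the number operator of $G$, which records total Hermite degree. Let $\mathcal N_i$ record the degree in $X_i=Ga_i$. Each $\mathcal N_i$ commutes with $\mathcal N$. Comparing Dirichlet forms gives $\sum_i\mathcal N_i\preceq\|\Gamma\|\mathcal N$.

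The variable $Y_i$ has degree at most $\ell$ in the coordinates of $G$ independent of $X_i$. Its integral over $X_i$ is zero, because $f_2$ is orthogonal to polynomials of degree at most $\ell$. So $Y_i$ lies in the spectral subspace $\{\mathcal N_i\ge1,\ \mathcal N-\mathcal N_i\le\ell\}$.

The projection onto this subspace is at most $(\ell+1)\mathcal N_i/\mathcal N$. The sum of these projections over $i$ thus has norm at most $(\ell+1)\|\Gamma\|$. By duality,
$$\Big\|\sum_iY_i\Big\|_2^2\le(\ell+1)\|\Gamma\|\sum_i\|Y_i\|_2^2 .$$
By Hölder's inequality, (G2) and $\sum v^2\le CK$, the sum of $\|Y_i\|_2^2$ over the basis is at most $C^LK\|\xi_i\|_2^2$. Summing both variance bounds over the basis and dividing by $p^2$ proves the lemma. ∎

**Lemma 4.** *Let $M=\langle\nu,\phi\otimes\phi'\rangle$, and let $g$ be as in Lemma 1. Then*
$$\big|E[1_\Omega\,M\,p\langle\phi\otimes\phi',g\rangle]\big|\le C^L\big(t^{-1/2}+p^{-c}t^{-1}\big).$$

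*Proof.* Let $V=\sum_j\phi'(U_j)\nabla_jH(U)\in\mathbb R^m$. By (7), $|V|\le C^L\sqrt{p/t}$. Put
$$\Xi=\frac1p\sum_i\xi_i\operatorname{div}_{x_i}V=\frac1p\sum_{i,j}\frac{\xi_i}{|X_i|}\phi'(U_j)D_{ij}+\frac1p\sum_i\frac{\xi_i}{|X_i|}\nabla\phi'(U_i)\cdot\nabla_iH .$$

We first compare $\Xi$ with $p\langle\phi\otimes\phi',g\rangle$. Let $\zeta^2=p^{-1}\sum\xi_i^2/|X_i|^2$, so that $E\zeta^2\le C^L$. Use Lemma 1 for the terms with $i\ne j$. For the other terms use (7) and $\|g\|_\infty\le CK\|g\|_2$. On $\Omega$ this gives
$$|\Xi-p\langle\nu_1\otimes\nu_2,g\rangle|\le C^L\zeta\,p^{-1/2}t^{-1}.$$
On $\Omega$ we also have $\|\Pi\nu_2\|_2\le C^L$. Since $g\in\mathcal V\otimes\mathcal V$ and $p\|g\|_2\le C/t$, Lemma 3 yields
$$\big\|1_\Omega\big(\Xi-p\langle\phi\otimes\phi',g\rangle\big)\big\|_2\le C^Lp^{-c}t^{-1}.$$

By Lemma 2, $\|M\|_2\le C$. Both $M$ and $\Xi$ have $L^{5/2}$ norms at most $p^C$, so $\Omega^c$ is negligible. It remains to prove $|E[M\Xi]|\le C^Lt^{-1/2}$.

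Since $\Gamma^{1/2}\Gamma'^{1/2}=\Gamma'$, the operator $\sum_i\xi_i\,\partial/\partial x_i^a$ differentiates the $a$-th row of $G$ along the field $y=\Gamma'^{1/2}(\psi(X_j))_j$. Let $\delta_a$ be the Gaussian divergence of this field. The components of $y$ lie in the $\ell$-th chaos, so
$$E\delta_a^2\le E|y|^2+E\|\nabla y\|_F^2\le(\ell+1)E|y|^2\le C^Lp .$$
With $\delta=(\delta_a)_{a\le m}$, integration by parts gives
$$p\,E[M\Xi]=E\Big[V\cdot\Big(M\delta-\sum_i\xi_i\nabla_{x_i}M\Big)\Big].$$

We have $E|M\delta|\le C^L\sqrt p$. Moreover,
$$|\nabla_{x_i}M|\le\frac{C^L}p\sum_j|A_{ij}|\big(|X_j|^{-1}+|X_j||X_i|^{-2}\big),$$
and the last bracket is bounded in $L^{4/3}$. Hence
$$E\Big|\sum_i\xi_i\nabla_{x_i}M\Big|\le\frac{C^L}p\sum_{i,j}|A_{ij}|\,\|\xi_i\|_4\le C^L\sqrt p .$$
The bound on $|V|$ now gives the claim. ∎

### G. Proofs of the propositions

*Proof of Proposition 1.* By Lemma 1, the right side of (6) equals $E[1_\Omega\,p\langle\Pi^{\otimes2}\nu,g\rangle]+O(p^{-8})$. By Lemma 2, replacing $\Pi$ with $\Pi_L$ costs at most $Ct^{-1}L^{-2}$. What remains is a sum of at most $C^L$ terms covered by Lemma 4. Thus
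$$\Big|\frac d{dt}ET_th(U)\Big|\le\frac{C}{tL^2}+C^L\Big(\frac1{\sqrt t}+\frac{p^{-c}}t\Big).$$

For $p^{-3}\le t\le1/2$, take $L=\lceil c_0\log(1/t)\rceil$ with $c_0$ small. The bound becomes
$$\frac{C}{t\log^2(1/t)}+Ct^{-3/4}+\frac{Cp^{-c/2}}t .$$
For $t<p^{-3}$, use the trivial bound $Cpb^2\le Cp^2$. Integration in $t$ completes the proof. ∎

*Proof of Proposition 2.* Let $\sigma^2=p^{-\kappa}$ and choose $\kappa/2<\beta<1/(2d)$. By (A2) we can write $X_i=Y_i+\sigma Z_i$, where the $Z_i$ are independent standard Gaussian vectors, independent of $Y$.

Let $f_y$ be the density of $\pm U_i$ given $Y_i=y$. Put $\tilde f_y=(1-p^{-2})f_y+p^{-2}$ if $|y|\le\log p$, and $\tilde f_y=1$ otherwise. Replacing each $f_y$ by $\tilde f_y$ changes $\Lambda$ into a density $\tilde\Lambda$ with $\|\Lambda-\tilde\Lambda\|_1\to0$.

Consider the $N(y,\sigma^2I)$ density at $x=y+\sigma z$. By antisymmetry, one rotation field applied to its logarithm gives at most $|y||z|/\sigma$ in absolute value. Two or more give at most $|x||y|/\sigma^2$. So $k$ rotation fields multiply this density by at most $C_k((1+|y|+|z|)^2/\sigma)^k$.

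Integrate along rays. The part with $|z|>\log p$ decays faster than any power of $p$. Therefore the $k$-th rotational derivatives of $\tilde f_y$ are bounded by $C_kb^k\tilde f_y$.

Such bounds are preserved by products over distinct points, by mixtures and by $T_t$. Hence
$$h=\frac{\tilde\Lambda-T_t\tilde\Lambda}{\tilde\Lambda+T_t\tilde\Lambda}$$
belongs to $\mathcal H$, for constants $C_k$ that do not depend on $p$ or $t$. By Cauchy–Schwarz,
$$\tfrac12\|\tilde\Lambda-T_t\tilde\Lambda\|_1^2\le\int h\,(\tilde\Lambda-T_t\tilde\Lambda)\,dQ=Eh(U)-ET_th(U)+o(1).$$
Proposition 1 finishes the proof. ∎

## V. ASYMPTOTIC DISTRIBUTION AND DETECTION

### A. The smoothed likelihood ratio

**Lemma 5.** *Let $s$ be bounded, and fix $t,\varepsilon>0$. For large $p$ there are polynomials $\pi_p$, in a bounded subset of a fixed finite-dimensional space, such that $\|T_{2t}\Lambda-\pi_p(F)\|_1\le\varepsilon$.*

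*Proof.* Let $-\lambda_\alpha$ be the Laplace eigenvalue of $\chi_\alpha$, and put $\Phi=(e^{-t\lambda_\alpha}\chi_\alpha)_\alpha$. Let $\bar q_t$ be the even part of $q_t$. Then $T_t\Lambda=E\Lambda_U$, where
$$\Lambda_U(v)=\frac{\operatorname{per}[\bar q_t(U_i,v_j)]}{p!},\qquad \|\Lambda_U\|_2^2=\frac{\operatorname{per}[1+\Phi(U_i)\cdot\Phi(U_j)]}{p!}.$$

Write the last matrix as $p(\mathbf e\mathbf e^T+G_1)$, where $\mathbf e$ is the constant unit vector and $G_1\succeq0$. The trace of $G_1$ is a constant. By (G1), $p^{-1}\sum\Phi(U_i)\Phi(U_i)^T$ converges in probability to $\operatorname{diag}(e^{-2t\lambda_\alpha})$ in Hilbert–Schmidt norm. So $\|G_1\|$ converges in probability to a number below 1. Also $p\,\mathbf e^TG_1\mathbf e=\sum e^{-2t\lambda_\alpha}F_\alpha^2$ has bounded mean.

Let $\tau_0\ge\tau_1\ge\cdots$ be the eigenvalues of $\mathbf e\mathbf e^T+G_1$. Then $\tau_0\ge1$, $\tau_1\le\|G_1\|$ and $\sum_{k\ge1}\tau_k\le\operatorname{tr}G_1$. When $\|G_1\|<1$, the equation $\mathbf e^T(\tau_0-G_1)^{-1}\mathbf e=1$ gives
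$$\tau_0\le1+\frac{\mathbf e^TG_1\mathbf e}{1-\|G_1\|}.$$

We bound the permanent as in [9]. It equals $E\prod|z_i|^2$ for a complex Gaussian vector $z$ with covariance $p(\mathbf e\mathbf e^T+G_1)$. The arithmetic–geometric mean inequality gives
$$\|\Lambda_U\|_2^2\le\frac1{p!}E\Big(\frac{|z|^2}p\Big)^p=\sum_{j_0+j_1+\dots=p}\ \prod_k\tau_k^{j_k}\le\tau_0^p\prod_{k\ge1}(1-\tau_k)^{-1}.$$
Thus $\|\Lambda_U\|_2$ is bounded in probability. So $T_t\Lambda$ is within $\varepsilon/3$, in $L^1$, of an invariant function $f$ with bounded $L^2$ norm.

The invariant functions have the orthogonal basis
$$p^{-k/2}\sum_{i_1,\dots,i_k\text{ distinct}}\chi_{\alpha_1}(u_{i_1})\cdots\chi_{\alpha_k}(u_{i_k}),$$
indexed by multisets $\{\alpha_1,\dots,\alpha_k\}$. The corresponding eigenvalue of $T_t$ is $\exp(-t\sum_j\lambda_{\alpha_j})$. So $T_tf$ is within $\varepsilon/3$ of its projection onto a finite list of multisets that does not depend on $p$.

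Each listed basis function has a norm with a positive limit. By inclusion–exclusion, it is a fixed polynomial in sums $p^{-j/2}\sum_i(\chi_\alpha\cdots\chi_{\alpha'})(u_i)$ with $j$ factors. For $j=1$ these sums are the $F_\alpha$. For $j\ge2$ they converge to constants in $L^q(Q)$ for every finite $q$. Replacing them by these constants proves the lemma. ∎

### B. Proof of Theorem 2

By Proposition 2 and Lemma 5, for each $\varepsilon>0$ there are polynomials $\pi_p$ as in Lemma 5 such that, for large $p$,
$$\|\Lambda-\pi_p(F)\|_1\le\varepsilon. \tag{10}$$
Under $Q$, the sequence $F$ converges to $\mu_0$ in law and in moments. So (10) shows that $\Lambda$ is uniformly integrable, and $P$ is contiguous to $Q$.

*(a)* From any subsequence, extract one along which $\pi_p\to\pi$. Test (10) against bounded continuous functions of finitely many coordinates. This shows that $\mu-\pi\mu_0$ has total variation norm at most $\varepsilon$. Since $\varepsilon$ is arbitrary, $\mu\ll\mu_0$.

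Also $\|\pi_p(F)-\varphi(F)\|_1\to\|\pi-\varphi\|_{L^1(\mu_0)}$. So every limit point of the left side of (3) is within $2\varepsilon$ of the right side. This proves (3).

*(b)* Pass to a subsequence along which $p^{-1}\sum_{i,j}\gamma_{ij}^q$ converges for every even $q\ge2$. Then $\theta_\ell\to\theta_\ell^*$ for each $\ell$. The order-$q$ Hermite component of $F_\alpha$ has variance at most $w_{\ell q}(1+s)$, so the Hermite tails are uniformly small.

For $0<k<q$, the $k$-th self-contraction of the kernel of this component has squared norm at most
$$Cp^{-2}\operatorname{tr}\big[(\Gamma^{\circ k}\Gamma^{\circ(q-k)})^2\big]\le C(1+s)\|\Gamma\|^2/p\to0 .$$
A vector of multiple Wiener integrals with convergent covariances and vanishing self-contractions is asymptotically Gaussian [12, Theorems 5.2.7 and 6.2.3]. Hence $\mu$ is the product of the laws $N(0,1+\theta_\ell^*)$.

Therefore $d\mu/d\mu_0$ is the exponential of the series in (4), with $\theta^*$ in place of $\theta$. Apply (3) with $\varphi$ equal to the exponential of a long partial sum, truncated at a large height. By (2), the tail of the series is uniformly small in $L^1(Q)$. So $\Lambda$ minus the exponential of the series tends to 0 in $Q$-probability.

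The series is bounded in probability, which gives (4) under $Q$. Contiguity gives it under $P$. ∎

### C. Proof of Theorem 1

By (2), we may replace $p(J-1)$ with $s$.

Suppose first that $s\to\infty$. Fix $\chi_\alpha$ of degree 2, and write $Y=F_\alpha/\sqrt s=\sum_qY_q$ in Hermite components. Then
$$EY_2^2\ge w_{22},\qquad \sum_{q\ge k}EY_q^2\le s^{-1}+\rho_0^{k-2}\quad(k\ge2). \tag{11}$$
We show that no limit law of $Y$ has an atom at 0.

Let $X^*$ be an independent copy of $X$. Let $Y(\vartheta)$ be the value of $Y$ at $X\cos\vartheta+X^*\sin\vartheta$. This process is stationary on the circle, and $Y_q(\vartheta)$ is a trigonometric polynomial of degree at most $q$. So (11) also bounds the mean square of the part of $Y(\vartheta)$ with frequencies at least $k$.

Along a subsequence, the Fourier coefficients converge jointly in law. The finite-dimensional distributions then converge to those of a stationary process $Y_\infty$ whose Fourier coefficients decay geometrically in mean square. This process is almost surely real analytic.

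A nonzero analytic function on the circle has finitely many zeros. By stationarity and Fubini's theorem, the events $\{Y_\infty(\vartheta)=0\}$ and $\{Y_\infty\equiv0\}$ therefore coincide almost surely, for each $\vartheta$. Since $Y_\infty(0)$ and $Y_\infty(\pi/2)$ are independent, this event has probability 0 or 1.

If it had probability 1, then $Y\to0$ in probability. As $Y$ is bounded in $L^2$ and $Y_2$ in $L^4$, we would get $EY_2^2=E[YY_2]\to0$. This contradicts (11).

It follows that $\mathcal E_2\ge sY^2\to\infty$ in $P$-probability. Under $Q$, $\mathcal E_2$ is bounded in probability. So the test based on $\sum r_{ij}^2$ is consistent.

If $s$ is bounded along a subsequence, Section V-B gives contiguity along it, and no test is consistent. Together with the previous paragraph, applied along subsequences, this proves (a) and (c).

For (b), suppose $s\to0$. Then $\|\Gamma\|\le1+\sqrt{sp}=o(\sqrt p)$, so $\mu=\mu_0$. Taking $\varphi=1$ in (3) gives $\|\Lambda-1\|_1\to0$.

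Conversely, suppose $s\to s_0>0$ along a subsequence. The case $s_0=\infty$ is covered by (a). If $s_0<\infty$, take $\chi_\alpha$ of degree 2. Then $F_\alpha^2$ is uniformly integrable under $P$, by (G2) and the uniform bound on Hermite tails. Its mean is at least $1+w_{22}s$. So $F_\alpha$ cannot converge in law to $N(0,1)$, and $\|\Lambda-1\|_1\not\to0$. ∎

### D. Proof of Theorem 3

Decreasing $\kappa$ if necessary, write $\kappa d/2=1/2+4\eta$ with $0<\eta<1/8$. Put
$$\sigma^2=p^{-\kappa},\qquad k=\lfloor p^{1/2-\eta}\rfloor,\qquad N=\lceil p^\eta\rceil .$$
Choose unit vectors $v_1,\dots,v_k\in\mathbb R^N$ whose inner products are uniformly $o(1)$. Independent uniform vectors have this property with probability tending to 1.

Let $G$ now be a standard Gaussian $m\times N$ matrix, and let the $Z_i$ be independent standard Gaussian vectors. Define
$$X_i=\sqrt{1-\sigma^2}\,Gv_i+\sigma Z_i\quad(i\le k),\qquad X_i=Z_i\quad(i>k).$$
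Then $\lambda_{\min}(\Gamma)\ge p^{-\kappa}$, the off-diagonal correlations tend uniformly to 0, and $s\le k^2/p\to0$.

Let $\mathcal G$ be the set of $m\times N$ matrices with entries in $p^{-2}\mathbb Z\cap[-p,p]$. Then $\log|\mathcal G|\le Cp^\eta\log p$. For $G'\in\mathcal G$, let $S_{G'}$ be the union of the caps of radius $\sigma\log p$ around the directions of the nonzero vectors $\pm G'v_i$. Its measure satisfies
$$|S_{G'}|\le Cp^{-5\eta}\log^dp .$$
Reject if some $S_{G'}$ contains at least $p|S_{G'}|+k/2$ Z-scores. This test is invariant.

For a fixed $G'$ and at most $p$ independent uniform points, Bernstein's inequality bounds the probability of a deviation of $k/8$ from the mean count by $2\exp(-cp^{3\eta}/\log^dp)$. A union bound over $\mathcal G$ shows that the size of the test tends to 0.

Under the alternative, let $G'$ be the element of $\mathcal G$ nearest to $G$. With probability tending to 1, $\|G-G'\|\le\sigma$. Each $U_i$ with $i\le k$ then lies in $S_{G'}$ with probability $1-o(1)$, uniformly in $i$. By Markov's inequality, at least $3k/4$ of them do so with probability tending to 1.

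The other Z-scores are uniform and independent of $G'$. With probability tending to 1, at least $(p-k)|S_{G'}|-k/8$ of them lie in $S_{G'}$. Since $|S_{G'}|\to0$, the total exceeds $p|S_{G'}|+k/2$. So the power tends to 1. ∎

## VI. CONCLUSION

For a fixed number $n\ge4$ of Gaussian samples satisfying (A1) and (A2), the quantity $p(J-1)$ determines whether invariant tests can detect dependence. When it is bounded, low-order spherical harmonics of the Z-scores asymptotically carry all the available information. The exponent $1/(n-2)$ in (A2) cannot be increased, because beyond it a small block of nearly low rank becomes visible to a fine scan while $p(J-1)\to0$. We have not treated the boundary case $\kappa=1/(n-2)$, the case $n=3$, correlations tending to $\pm1$, or non-Gaussian data.
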